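# The subspace limited-memory SR1 trust region method can be attracted to a circle of strict saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract** The subspace limited-memory SR1 trust region method of Wei and Yang drives the gradient to zero along a subsequence when its model Hessians are bounded. We show that this cannot be improved to convergence of the iterates or to avoidance of saddle points, even for analytic objectives and random starting points. For every memory $m\ge3$, acceptance threshold $\tau_1<1/2$ and dimension $d\ge4$, we construct a trigonometric polynomial on the flat $d$-torus and an open set of starting points from which the iterates approach a circle of strict saddle points without converging. For $d=2$ the same happens at a Morse–Bott circle of global minimizers, and the distance to the circle decreases only linearly. All trial steps are accepted, and the model Hessians are bounded and eventually positive definite. The examples persist under $C^3$-small perturbations that keep the circle critical.

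**Keywords** Subspace method · Riemannian optimization · Limited-memory SR1 · Strict saddle point · Counterexample

## 1 Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal M, \tag{1.1}$$

where $\mathcal M$ is a compact Riemannian manifold of dimension $d$. Huang, Absil and Gallivan [6] extended the SR1 trust region method and its limited-memory version to (1.1). Wei and Yang [12] proposed to minimize the limited-memory model exactly in a small subspace. For this method, called SLRTR-SR1, they proved that $\liminf\|\operatorname{grad}f(x_k)\|=0$ if the model Hessians are bounded [12, Theorem 41]. Their local theorem asserts a $(d+1)$-step superlinear rate at a minimizer with positive definite Hessian.

For other methods, such results have been refined in three directions. On analytic functions, bounded sequences satisfying a strong descent condition converge to a single point [1]. Gradient descent with small steps almost never converges to a strict saddle point, isolated or not [7]; see [5] for a trust region method that escapes saddle points by randomization. The trust region method with exact Hessians and truncated CG remains superlinear at Morse–Bott manifolds of minimizers [11]. Since SR1 models can represent negative curvature, and SLRTR-SR1 solves its subproblem exactly, one may hope for the same refinements here.

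In this paper, we show that all three fail when the memory is at least three and the acceptance threshold is below $1/2$ (the threshold used in [12] is $0.1$). The failure occurs on a flat torus, from an open set of starting points.

The closest examples known to us are those of Mascarenhas [9] and Dai [4] for BFGS with line searches. We borrow their idea of prescribing a self-similar cycling sequence and interpolating the objective afterwards. They exhibit particular runs along which the gradient stays away from zero. Here the gradient tends to zero, and the main task is to make the cycle attracting in spite of negative curvature. For this we use a lemma on output feedback due to Artstein and Weiss [2]. Rebjock and Boumal [10, 11] observed that exact trust region steps can be long near non-isolated minimizers. An open set of linearly convergent Barzilai–Borwein runs is constructed in [8].

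Sect. 2 recalls the algorithm. In Sect. 3, we construct and stabilize a planar SR1 orbit. In Sect. 4, we show that it attracts the limited-memory iteration and is reached from the standard initialization, which gives Theorem 4.1. Sect. 5 discusses the scope of the result.

## 2 Notations and definitions

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the flat metric and the retraction $R_x(s)=x+s$. The differentiated retraction is the identity, so it is an isometric vector transport, as required in [12]. We write $x=(u,v,w)$, where $u,v$ are scalars and $w$ has $d-2$ components, and put $\mathcal C=\{v=0,\ w=0\}$.

A *strict saddle point* is a critical point whose Hessian has a negative eigenvalue. A circle of critical points is *Morse–Bott* if the Hessian has rank $d-1$ on it.

Let $g_k=\operatorname{grad}f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We call $(s_k,y_k)$ *pair $k$*. The SR1 update is

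$$U(B;s,y)=B+\frac{(y-Bs)(y-Bs)^T}{\langle y-Bs,s\rangle},$$

and its denominator is the *pivot*. The update does not change when the pair is multiplied by a nonzero scalar.

**Algorithm 1** (SLRTR-SR1 [12]) Given are $x_0$, the memory $m$, and $\gamma_0,\Delta_0>0$, $0<\tau_1<\tau_2<1$, $0<c_1<1<c_2$. At iteration $k$, let $l=\min\{m,k\}$.

1. If $k\ge1$, set $\gamma_k=\|y_{k-1}\|^2/\langle s_{k-1},y_{k-1}\rangle$. Obtain $B_k$ by updating $\gamma_kI$ with the pairs $k-l,\dots,k-1$, in this order.
2. Let the columns of $A_k$ be $g_k$ and $s_j,y_j$ $(k-l\le j<k)$, normalized to unit length. Let $s_k$ minimize $\langle g_k,s\rangle+\frac12\langle B_ks,s\rangle$ over $\{A_kz:\|z\|\le\Delta_k\}$.
3. Let $\rho_k$ be the ratio of actual to predicted decrease. If $\rho_k<\tau_1$, multiply $\Delta_k$ by $c_1$ and return to 2. Otherwise accept $s_k$, with $\Delta_{k+1}=c_2\Delta_k$ if $\rho_k>\tau_2$ and $\Delta_{k+1}=\Delta_k$ if not.

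In our runs all pivots are nonzero, so $B_k$ agrees with the compact formula [12, (3.6)] by [3, Theorem 5.1]. The step $s_k$ will be unique, although $A_k$ need not have full column rank.

For any vector $\xi$,

$$U(B;s,y)\xi=B(\xi-\theta s)+\theta y,\qquad \theta=\frac{\langle y-Bs,\xi\rangle}{\langle y-Bs,s\rangle}. \tag{2.1}$$

Start with $\xi=-B_k^{-1}g_k$ and apply (2.1) from the newest update to the oldest. This gives numbers $\theta_j$, and a coefficient vector $\bar z_k$, with

$$-B_k^{-1}g_k=\sum_j\theta_js_j-\frac1{\gamma_k}\Big(g_k+\sum_j\theta_jy_j\Big)=A_k\bar z_k. \tag{2.2}$$

**Definition 2.1** Iteration $k$ is *regular* if its pivots are nonzero, $\gamma_k>0$, $B_k\succ0$, $\|\bar z_k\|<\Delta_k$, and the step (2.2) has $\rho_k>\tau_1$.

At a regular iteration, (2.2) is the unique trial step, and it is accepted. Hence

$$x_{k+1}=\sum_{j=k-l}^k\alpha_{kj}\,(x_j-g_j/\gamma_k), \tag{2.3}$$

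where $\alpha_{kj}$ is the coefficient of $x_j$ in $x_k+\sum_i\theta_i(x_{i+1}-x_i)$.

## 3 The planar orbit

### 3.1 The SR1 iteration in the plane

In this section $x_k=(u_k,v_k)$ and $g_k=(p_k,q_k)$. An *orbit* is a sequence $(x_k,g_k)_{k\in\mathbb Z}$ such that $s_{k-1},s_k$ are independent, $\langle g_k,s_{k-1}\rangle\ne0$, and

$$\langle s_k,y_{k-1}\rangle+\langle g_k,s_{k-1}\rangle=0, \tag{$S_k$}$$

$$\langle s_k,y_{k-2}\rangle\langle g_k,s_{k-1}\rangle+\langle s_k,g_{k-1}\rangle\langle g_k,s_{k-2}\rangle=0. \tag{$T_k$}$$

Define $G_k$ by $G_ks_{k-1}=y_{k-1}$ and $G_ks_k=-g_k$. Equation $(S_k)$ says that $G_k$ is symmetric, and $(T_k)$ says that $G_{k-1}s_k$ is parallel to $g_k$. Thus the range of $G_k-G_{k-1}$ is spanned by $g_k$, and

$$G_k=G_{k-1}+\frac{g_kg_k^T}{\langle g_k,s_{k-1}\rangle}=U(G_{k-1};s_{k-1},y_{k-1}). \tag{3.1}$$

An orbit with invertible $G_k$ is therefore a run of the full-memory SR1 iteration with unit steps. Conversely, such runs satisfy $(S_k)$ and $(T_k)$. These are two independent linear equations for $s_k$, so their linearizations describe the linearized iteration.

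We shall also impose

$$\langle g_k,s_{k-2}\rangle=0\qquad(k\text{ even}). \tag{$R_k$}$$

By $(S_{k-1})$, this means $\langle s_{k-2},y_{k-1}\rangle=\langle s_{k-1},y_{k-2}\rangle$. Two such pairs erase the earlier history to first order.

**Lemma 3.1** *Let $s,s'$ be a basis of $\mathbb R^2$, let $B$ be symmetric with $Bs=y$, and put $\omega=\langle s,y'\rangle-\langle s',y\rangle$. If the pivot $\pi$ of $B^+=U(B;s',y')$ is nonzero, then $B^+$ is determined by*

$$B^+s'=y',\qquad \langle B^+s,s\rangle=\langle y,s\rangle+\omega^2/\pi.$$

*If $\omega=0$, let $G$ be the symmetric matrix with $Gs=y$ and $Gs'=y'$. Then $\pi\neq0$ if and only if $B\ne G$, and in this case $B^+=G$.*

*Proof* The first assertion follows from $\langle y'-Bs',s\rangle=\omega$. For the second, $G-B$ is symmetric and annihilates $s$, while $\pi=\langle(G-B)s',s'\rangle$. □

### 3.2 A self-similar orbit

For $0<\delta<1$, put

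$$\sigma=1-\delta,\quad \lambda=1-\delta\sigma,\quad \nu=1-\delta^2\sigma,\quad \beta=\frac{\delta^3}{\sigma^2(1+\delta)},\quad \Phi=\operatorname{diag}(-1,\delta).$$

The *basic orbit* is given by $x_{k+2}=\Phi x_k$, $g_{k+2}=\delta^2\Phi^{-1}g_k$ and

$$x_0=\Big(-\frac{\lambda+\delta^2\sigma}2,\,1+\sigma^2\Big),\quad x_1=\Big(-\frac{\lambda-\delta^2\sigma}2,\,1\Big),\quad g_0=(-\sigma,\delta^3),\quad g_1=(-\sigma\nu,\delta^4).$$

Thus $v_k\to0$, while $u_k$ cycles through four distinct values. We have

$$s_0=\sigma(\delta^2,-\sigma),\quad s_1=\lambda(1,-\sigma),\quad y_0=\delta^2\sigma(\sigma,-\delta),\quad y_1=(\sigma(1+\delta^3),0).$$

With $\Omega=\delta^2\sigma^2(1+\delta^3)$, substitution gives

$$\langle s_1,y_0\rangle=-\langle g_1,s_0\rangle=\langle g_2,s_1\rangle=-\langle s_2,y_1\rangle=\langle g_3,s_1\rangle=\Omega,$$

$$\langle g_2,s_0\rangle=\langle s_2,y_0\rangle=0,\qquad \langle g_3,s_2\rangle=-\delta^2\Omega,\qquad \langle s_3,g_2\rangle=\delta^2\langle s_3,y_1\rangle.$$

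This proves $(S_1),(S_2),(T_2),(T_3),(R_2)$. The remaining equations follow by self-similarity. Moreover,

$$G_2=\begin{pmatrix}1-\delta^2&0\\0&0\end{pmatrix}+\beta\begin{pmatrix}\sigma^2&\sigma\\ \sigma&1\end{pmatrix},\qquad (G_3)_{vv}=\frac{\sigma\beta(1+\delta^2)}{\lambda},\qquad \frac{\det G_3}{\det G_2}=\frac{\delta^2\sigma}{\lambda}. \tag{3.2}$$

Hence every $G_k$ is positive definite, and $(G_k)_{vv}=\beta$ for even $k$.

For any orbit, define

$$\gamma_k^\circ=\frac{(q_k-q_{k-1})^2}{\langle s_{k-1},y_{k-1}\rangle},\qquad \rho_k^\circ=\frac{q_kv_k-q_{k+1}v_{k+1}}{-\langle g_k,s_k\rangle}.$$

The second number is the ratio $\rho_k$ when the objective has the form $\frac12a(u)v^2$. On the basic orbit,

$$\gamma^\circ_{2j}=0,\qquad\gamma^\circ_{2j+1}=\sigma\beta,\qquad \rho^\circ_{2j}=\frac{\delta(1+\sigma)}{\sigma(1+\delta)},\qquad \rho^\circ_{2j+1}=\frac{\delta^4}{\nu+\delta^4}. \tag{3.3}$$

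If $\tau_1<1/2$, both ratios exceed $\tau_1$ when $\delta$ is close to $1$.

**Lemma 3.2** *On the basic orbit, let $B$ be symmetric with $Bs_i=y_i$ and $B_{vv}=\gamma\in\{0,\sigma\beta\}$. Update $B$ with the pairs $i+1,\dots,k-1$, where $k\ge i+3$. Then all pivots are nonzero and the result is $G_k$. The same holds for nearby $\gamma$ and nearby orbits satisfying $(R)$.*

*Proof* If $i$ is even, then $B\ne G_{i+2}$ because $\gamma<\beta$. By Lemma 3.1, the first update gives $G_{i+2}$.

If $i$ is odd, we may take $i=1$. Then $B$ is the matrix $G_2$ in (3.2) with $\beta$ replaced by $\gamma$. The pivot for pair 2 is

$$\delta^4\sigma^2(1+\delta)\big(\delta(1-\gamma/\beta)-\lambda\big)<0.$$

The updated matrix has $vv$ entry at most $\gamma<\beta$, so the next update gives $G_4$.

In both cases (3.1) handles the later updates. Besides the orbit equations, only strict inequalities were used. □

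The weights $\alpha_{kj}$ of such a chain depend only on the orbit. For even $k$, the vector $y-Bs$ in the last update is orthogonal to $s_{k-2}$. By (2.1), the only nonzero $\theta_j$ are therefore the coordinates of $s_k$ in the basis $s_{k-2},s_{k-1}$. For odd $k$, we have $\theta_{k-1}=\langle g_k,s_k\rangle/\langle g_k,s_{k-1}\rangle$, and the other nonzero $\theta_j$ are the coordinates of $s_k-\theta_{k-1}s_{k-1}$ in the basis $s_{k-3},s_{k-2}$.

### 3.3 Stabilization

An orbit prescribes gradients but leaves some second derivatives free. We choose them by the following special case of the nullification theorem in [2], whose proof we include.

**Lemma 3.3** *Let $M(\kappa)=M_0+\kappa bc^T$ be real $N\times N$ matrices with characteristic polynomial $P-\kappa Q$. Suppose that $P,Q$ are coprime, $\deg Q=N-1$ and $Q(0)\ne0$. Then some finite product of matrices $M(\kappa)$, $\kappa\in\mathbb R$, is zero.*

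*Proof* By induction on the rank, it suffices to annihilate a given nonzero vector. Coprimality implies that $b$ is cyclic for $M_0$. In companion coordinates, the state at time $j$ is $(\ell_j,\dots,\ell_{j+N-1})$. Applying $M(\kappa_j)$ means $(P(E)\ell)_j=\kappa_j(Q(E)\ell)_j$, where $E$ is the shift.

Use $\kappa=0$ until $(Q(E)\ell)_j\neq0$, which must occur by coprimality. Call this time $0$. Choose $\ell_N,\dots,\ell_{2N-1}$ freely and let all later terms vanish. For $1\le j\le2N-1$, the number $(Q(E)\ell)_j$ contains a free variable, $\ell_{j+N-1}$ or $\ell_j$, with nonzero coefficient. A generic choice makes all these numbers nonzero. We can then solve for $\kappa_0,\dots,\kappa_{2N-1}$, and the state at time $2N$ is zero. □

Attach to the $k$-th point of an orbit the function $f_k=\frac12a_k(u)v^2$, where the quadratic polynomial $a_k$ is determined by

$$\operatorname{grad}f_k(x_k)=g_k,\qquad \partial_u^2f_{2j}(x_{2j})=0,\qquad \partial_u^2f_{2j+1}(x_{2j+1})=\delta^{2j}\kappa_j. \tag{3.4}$$

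At $x_k$ we have $\partial_u\partial_vf_k=2p_k/v_k$ and $\partial_v^2f_k=q_k/v_k$.

Consider the full-memory iteration that evaluates $\operatorname{grad}f_k$ at time $k$. At time $2j$, describe its state by $(\Phi^{-j}x,\ \delta^{-2j}\Phi^jG\Phi^j)$. Scaling $v$ is a symmetry of the iteration, so two steps induce a linearized map on a four-dimensional quotient. On the basic orbit we denote this map by $M(\kappa_j)$. It has the rank-one form in Lemma 3.3, since $\kappa_j$ multiplies only the variation of $u_{2j+1}$.

For the directions $w$, we shall use the map $L(\kappa):(w_0,w_1,w_2)\mapsto(w_2,w_3,w_4)$ given by

$$w_3=\alpha_{20}w_0+\kappa w_1+\alpha_{22}w_2,\qquad w_4=\sum_{j=0}^3\alpha_{3j}w_j.$$

Finally, linearize $(S_1),(S_2),(T_2),(T_3),(R_2)$ at the basic orbit, along variations with $\dot x_{k+2}=\zeta\Phi\dot x_k$ and $\dot g_{k+2}=\zeta\delta^2\Phi^{-1}\dot g_k$. This gives a $5\times8$ matrix $J(\zeta)$ acting on $(\dot u_0,\dot v_0,\dot u_1,\dot v_1,\dot p_0,\dot q_0,\dot p_1,\dot q_1)$.

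**Lemma 3.4** *For all but finitely many $\delta\in(0,1)$, the following hold.*

1. *$M(\kappa)$ and $L(\kappa)$ satisfy the hypotheses of Lemma 3.3, and $\alpha_{21}\ne0$.*
2. *$J(1)$ has rank five. For all but finitely many $\zeta\in\mathbb C$, $J(\zeta)$ has rank five and none of $\dot u_0$, $\dot u_1$, $\dot q_2-\dot q_1$ vanishes identically on its kernel.*

*Proof* Each assertion follows from the nonvanishing of coefficients, resultants or minors that are rational in $\delta$. It suffices to check them at one value where they are defined. We take $\delta=2$, for which

$$x_0=(\tfrac12,2),\quad x_1=(-\tfrac72,1),\quad g_0=(1,8),\quad g_1=(5,16).$$

After dividing its third and fourth rows by $12$ and $-36$, $J(\zeta)$ is

$$\begin{pmatrix}
-4\zeta-5&16\zeta-16&1&8&-3&-3&-1&2\\
-5\zeta&32\zeta&9\zeta+4&-16&-28\zeta&2\zeta&-4&2\\
12\zeta-4&16-48\zeta&4-12\zeta&48\zeta-16&-16\zeta-12&2\zeta+6&12&-6\\
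-32\zeta^2-45\zeta&-64\zeta^2-144\zeta&-47\zeta-60&96-16\zeta&36\zeta&36\zeta&48\zeta+12&-15\zeta-24\\
4&-16&-4&16&16\zeta&-2\zeta&0&0
\end{pmatrix}.$$

(1) With $\kappa_j=\kappa$, the Hessians of $f_0,f_1$ give

$$\dot p_0=\dot v_0,\quad \dot q_0=\dot u_0+4\dot v_0,\quad \dot p_1=\kappa\dot u_1+10\dot v_1,\quad \dot q_1=10\dot u_1+16\dot v_1.$$

Substituting into the first four rows yields a square matrix with determinant $192(\zeta-1)(9P_1-2\kappa Q_1)$, where

$$P_1=192\zeta^4+452\zeta^3-895\zeta^2-2178\zeta+1053,\qquad Q_1=312\zeta^3-1118\zeta^2-495\zeta+405.$$

Modulo $5$, we have $Q_1=2\zeta^2(\zeta+1)$, $P_1(0)=3$ and $P_1(-1)=1$. Thus $P_1,Q_1$ are coprime.

For all but finitely many $\kappa$, the determinant therefore has five distinct nonzero roots. By Sect. 3.1, each is an eigenvalue of the five-dimensional two-step Jacobian. The root $1$ belongs to the scaling symmetry. Hence $M(\kappa)$ has characteristic polynomial $(9P_1-2\kappa Q_1)/1728$, as required.

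The weights are $(\alpha_{2j})=(2,-\frac23,-\frac13)$ and $(\alpha_{3j})=(\frac12,-\frac76,\frac{29}{12},-\frac34)$. They give

$$12\det(\zeta I-L(\kappa))=(\zeta-\kappa)Q_2+(2-\zeta/3)(9\zeta+14),\qquad Q_2=12\zeta^2-29\zeta-6.$$

The roots of $Q_2$ are irrational, so coprimality holds here too.

(2) The minor of $J(1)$ in columns $3,4,6,7,8$ equals $-27648$. The scaling $(\dot u_k,\dot p_k)=(u_k,-p_k)$ lies in its kernel. Hence appending the row of $\dot u_0$, or that of $\dot u_1$, gives rank six at $\zeta=1$.

Now append the row of $\dot q_2-\dot q_1=2\zeta\dot q_0-\dot q_1$ instead, and put $\zeta=0$. Rows $2,4,6$ are independent and vanish in columns $1,2,5$. Rows $1,3,5$ are independent in those columns. The rank is again six. □

The basic orbit has only four values of $u$, too few to carry a long sequence of second derivatives. It also has $\gamma_{2j}^\circ=0$. A small deformation removes both defects.

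**Lemma 3.5** *Let $\tau_1<1/2$, and let $d=2$ or $d\ge4$. There are $\delta\in(0,1)$, an odd integer $n$, and orbits arbitrarily close to the basic one, satisfying $(R)$ and*

$$x_{k+2n}=\Phi^nx_k,\qquad g_{k+2n}=\delta^{2n}\Phi^{-n}g_k,$$

*with the following properties.*

1. *The numbers $u_0,\dots,u_{4n-1}$ are distinct. Also $v_k,q_k,\gamma_k^\circ>0$, $G_k\succ0$ and $\rho_k^\circ>\tau_1$.*
2. *For a suitable $n$-periodic sequence $\kappa_j$, the linearized map over $2n$ steps, on the quotient described above, has spectral radius less than one.*
3. *If $d\ge4$, there is a $2n$-periodic sequence of nonsingular diagonal matrices $W_k$ of order $d-2$, each with exactly one positive entry, such that the monodromy over $2n$ steps of*
$$w_{k+1}=\sum_j\alpha_{kj}(I-W_j/\gamma_k^\circ)w_j \tag{3.5}$$
*has spectral radius less than $\delta^n$.*

*Proof* Choose $\delta$ as in Lemma 3.4, with both ratios in (3.3) above $\tau_1$. Fix a zero product of matrices $M(\kappa)$ and one of matrices $L(\kappa)$. Let $n$ be an odd prime exceeding $d$ times their lengths, and so large that no primitive $n$-th root of unity is exceptional in Lemma 3.4(2).

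Use as unknowns $\Phi^{-j}x_{2j+i}$ and $\delta^{-2j}\Phi^jg_{2j+i}$, for $i=0,1$ and $j\in\mathbb Z/n\mathbb Z$. The basic orbit is a constant solution of the $5n$ equations $(S),(T),(R)$. The discrete Fourier transform splits their Jacobian into the blocks $J(\zeta)$, $\zeta^n=1$. It is therefore surjective, and the nearby solutions form a manifold.

Take a primitive root $\zeta$ and a vector $\xi\in\ker J(\zeta)$ on which the three functionals of Lemma 3.4(2) are nonzero. For generic real $\varphi$, consider the tangent vector $\operatorname{Re}(e^{\mathrm i\varphi}\zeta^j\xi)$. For each $i=0,1$, it gives distinct variations to the $n$ numbers $(-1)^ju_{2j+i}$. It also gives a nonzero variation to every $q_{2j+2}-q_{2j+1}$. A short curve of solutions with this tangent proves (1).

Choose the $\kappa_j$ so that one period contains the zero product of matrices $M(\kappa)$. Then (2) holds by continuity.

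For (3), give each coordinate of $w$ its own interval of indices $j$ in one period, with these intervals disjoint. On that interval, let the corresponding entry of $W_{2j+1}$ be

$$\gamma^\circ_{2j+2}\big(1-\kappa'_j/\alpha_{2j+2,2j+1}\big),$$

where the $\kappa_j'$ are the parameters of the zero product of matrices $L(\kappa)$. Let all other entries be zero.

For these $j$, the coefficient of $w_{2j+1}$ in (3.5) at time $2j+2$ is $\kappa_j'$. As the deformation shrinks, $\gamma^\circ_{2j}\to0$ and $\gamma^\circ_{2j+1}\to\sigma\beta$. Hence $W_j/\gamma_k^\circ\to0$ for odd $k$, and the monodromy of each coordinate tends to zero.

Fix a small deformation. Each $W_k$ has at most one nonzero entry. Since $d-2\ge2$, an arbitrarily small change of the zero entries gives the required signs. □

## 4 Convergence analysis

Fix an orbit from Lemma 3.5, close enough to the basic one that Lemma 3.2 applies with $\gamma$ near any $\gamma_k^\circ$. By (3.2) and (3.3), we may also assume that

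$$v_3\ne v_2,\qquad \gamma_k^\circ\notin\{(G_3)_{vv},(G_4)_{vv}\}\quad\text{for all }k. \tag{4.1}$$

Since the $4n$ values $u_k$ are distinct, there is a smooth function $a>0$ with the same 2-jet as $a_k$ at each $u_k$. Nonsingular symmetric matrices of a given signature form a connected open set. So there is also a smooth nonsingular symmetric $W(u)$ with $W(u_k)=W_k$. We take $a$ and $W$ constant outside a bounded interval, and put

$$F_0(u,v,w)=\tfrac12a(u)v^2+\tfrac12\langle W(u)w,w\rangle.$$

The second term is absent if $d=2$.

### 4.1 Local attraction

We first study the iteration

$$x_{k+1}=x_k-B_k^{-1}g_k \tag{4.2}$$

for a function $f$ whose gradient vanishes on the $u$-axis. We subtract a constant so that $f=0$ there.

To work *at scale $\varepsilon$* means to divide $v,w$ by $\varepsilon$ and $f$ by $\varepsilon^2$. This leaves $F_0$ unchanged and commutes with the SR1 update. Write $\perp$ for the $(v,w)$ components. The initial matrix becomes $\gamma\operatorname{diag}(\varepsilon^{-2},I)$, where

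$$\gamma=\big(\varepsilon^2y_u^2+\|y_\perp\|^2\big)/\langle s,y\rangle$$

is computed from the newest pair.

Updating this matrix with the oldest pair $(s,y)$ gives the symmetric matrix $B$ with

$$Bs=y,\qquad B_{\perp\perp}=\gamma I+\frac{\varepsilon^2(y_\perp-\gamma s_\perp)(y_\perp-\gamma s_\perp)^T}{\varepsilon^2(\langle s,y\rangle-\gamma\|s_\perp\|^2)-\gamma s_u^2}. \tag{4.3}$$

If $\gamma s_u\ne0$, these relations determine $B$. Both $B$ and the coefficient $\theta$ in (2.1) then extend smoothly to $\varepsilon=0$.

Along our orbit, $B_{vv}=\gamma_k^\circ+O(\varepsilon^2)$ in (4.3). Lemma 3.2 thus gives $B_k=G_k\oplus\gamma_kI$ for every $m\ge3$ and all small $\varepsilon$. Consequently, the orbit is an exact run of (4.2) for $F_0$. Near it, the iteration is smooth in the stored data and in $\varepsilon$, including at $\varepsilon=0$.

**Lemma 4.1** *Fix $m\ge3$, a tube around the $u$-axis and a small $\eta>0$. There is $\eta_0>0$ with the following property. Let $\operatorname{grad}f$ vanish on the axis, and let $\|f-F_0\|_{C^3}\le\eta_0$ on the tube. Suppose that, at some scale $\varepsilon_0\le\eta_0$, the $m+1$ stored points are within $\eta_0$ of the orbit points with indices $-m,\dots,0$.*

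*Then (4.2) is defined forever. There are scales $\varepsilon_i$ with $|\varepsilon_{i+1}/\varepsilon_i-\delta^{2n}|\le\eta$ such that, in the $i$-th group of $4n$ steps viewed at scale $\varepsilon_i$, the quantities $x_k,g_k,B_k,\gamma_k,\theta_j,\rho_k$ are within $\eta$ of their values on the orbit.*

*Proof* First let $f=F_0$ and $\varepsilon=0$. Normalize the stored points by scaling $(v,w)$ so that the newest has $v=v_0$. Let $\Pi$ perform $4n$ steps and normalize again. The orbit is a fixed point of $\Pi$. By the symmetry $w\mapsto-w$, the derivative of $\Pi$ there splits into a planar block and a $w$ block.

For planar variations, we claim that $B_{k+1}=U(B_k;s_k,y_k)$ to first order. By Lemma 3.1, a chain of updates ending with pairs $2j,2j+1$ depends, to first order, only on those two pairs. This proves the claim for odd $k$. For even $k$, the chain defining $B_{k+1}$ contains pairs $k-2,k-1,k$, because $m\ge3$. The matrix before its last update therefore equals $B_k$ to first order, which proves the claim in this case.

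Thus the variation of $(x_k,B_k)$, modulo scaling, evolves by the map of Lemma 3.5(2). If this variation is zero, all later points vary by a pure scaling, so a power of $D\Pi$ annihilates the variation of the stored points. Hence the planar block has spectral radius less than one.

By (2.3), variations of $w$ obey (3.5). Over $4n$ steps, normalization divides them by $\delta^{2n}$. Lemma 3.5(3) shows that this block also has spectral radius less than one.

In a suitable norm, $\Pi$ therefore maps every sufficiently small closed ball about the fixed point into a strictly smaller ball. For general $f$, the difference $f-F_0$ and its gradient vanish on the axis. By Taylor's formula, its rescaled values and gradients are $O(\eta_0)$ on bounded sets, uniformly in $\varepsilon$. The return map for $f$ at scale $\varepsilon\le\eta_0$ thus differs from $\Pi$ by $O(\eta_0)$.

Choose the ball small in terms of $\eta$, and then choose $\eta_0$ so that the ball remains invariant. The assertions follow by continuity. □

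### 4.2 Global behavior

It remains to reach the orbit from an empty memory. Some care is needed because $B_1$ is singular.

**Lemma 4.2** *There are $F\in C^\infty(\mathbb T^d)$, a starting point and $K,\mu,\varepsilon>0$ such that $F(x)=K\mu^2F_0(x/\mu)$ near $\mathcal C$, and the following hold for every $m\ge3$.*

1. *The first two trial steps are unique and depend continuously on the data, with $\tau_1<\rho_0<\tau_2<\rho_1$.*
2. *All later iterations are regular.*
3. *For $k\ge3$, the iterate is $\mu(u_k,\varepsilon v_k,0)$ and $\|\bar z_k\|<\Delta_0/2$.*

*If $d=2$, then $F>0$ off $\mathcal C$.*

*Proof* We choose, in this order, $t$ large, $\varepsilon$ small, $K$ large and $r$ small.

*Step 1: stretching pair 2.* Replace $x_2,g_2,G_2$ by

$$\bar x_2=x_3-ts_2,\qquad \bar g_2=g_3-ty_2,\qquad \bar G_2=G_3-\frac{g_3g_3^T}{t\langle g_3,s_2\rangle}.$$

Then $\bar G_2\succ0$, $\bar G_2(ts_2)=-\bar g_2$ and $U(\bar G_2;ts_2,ty_2)=G_3$.

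For indices $k\ge2$, map points by $(u,v)\mapsto\mu(u,\varepsilon v,0)$ and gradients by $(p,q)\mapsto K\mu(\varepsilon^2p,\varepsilon q,0)$. We mark the images by primes. The corresponding image $G'$ of $\bar G_2$ is independent of $\mu$. For small $\varepsilon$, $s_2'$ is nearly parallel to the $u$-axis and $g_2'$ to the $v$-axis. Hence $s_2'$ is not an eigenvector of $G'$.

*Step 2: the first two iterations.* Start at $x_0'=x_3'+re$, where $e$ is a planar unit vector. Assign the gradients $G'(x_j'-x_3')$ to the first three iterates, and take $\Delta_1=\Delta_0$. For small $r$, we have $s_0'=-rG'e/\gamma_0$.

Let $e_0$ be a direction for which $\langle G's_0',s_2'\rangle=0$. For $e$ near $e_0$, $s_0'$ is not an eigenvector of $G'$. The pivot at iteration 1 is then nonzero, and on the plane

$$B_1=y_0'y_0'^T/\langle s_0',y_0'\rangle.$$

The vector $g_1'=y_0'-\gamma_0s_0'$ is not parallel to $y_0'$. So the model is convex and has no stationary point. It has a unique minimizer on the ellipse $\{A_1z:\|z\|\le\Delta_0\}$. The same holds for nearby data, in the plane spanned by the first two gradients, and the minimizer varies continuously.

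The ellipse and $B_1$ do not depend on $r$, whereas $g_1'$ is proportional to $r$. As $r\to0$, the step $s_1'$ therefore tends to an endpoint $h(e)$ of the diameter orthogonal to $y_0'$, namely the one minimizing $\langle g_1',\cdot\rangle$. The convergence is uniform near $e_0$.

As $e$ passes through $e_0$, the line through $h(e)$ crosses the line through $s_2'$. By the intermediate value theorem, we can choose $e=e(r)\to e_0$ so that $x_3'-(x_1'+s_1')$ is parallel to $s_2'$. After replacing $e$ by $-e$ if necessary, we choose $\mu>0$ to make these vectors equal. The second step then ends at $x_2'$.

As $K\to\infty$, the angle between $g_1'$ and $y_0'$ tends to zero. Two of the three unit columns of $A_1$ then become orthogonal to $h$, so $\|h\|\le(1+o(1))\Delta_0$. In particular, $\mu=O(\Delta_0/t)$.

*Step 3: the pivots.* Chains beginning with a pair of index at least 2 are covered by Sect. 4.1. For the other chains we use the unprimed coordinates.

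As $r\to0$, pair 0 tends, up to a factor, to $(s,\bar G_2s)$ with $s\perp\bar g_2$. Pair 1 tends to $(-ts_2,\bar g_2)$. Both limiting steps have nonzero $u$ component, so (4.3) applies. Also, $\gamma_2$ is close to $\gamma_3^\circ$ when $t$ is large.

If a chain at iteration $k\ge2$ begins with pair 0, its first update has $vv$ entry close to one of the $\gamma_j^\circ$. By (4.1), this matrix differs from $\bar G_2=G_3+O(1/t)$. Lemma 3.1 shows that pair 1 produces $\bar G_2$. The later updates produce $G_3,G_4,\dots$.

If the chain begins with pair 1, the pivot for pair 2 tends to $t\langle g_3,s_2\rangle\ne0$. That update changes the $vv$ entry by $O(1/t)$. By (4.1) and Lemma 3.1, pair 3 then produces $G_4$.

Thus, for all $k\ge2$, $B_k$ is positive definite and (4.2) gives the prescribed step. By periodicity, only finitely many conditions were imposed, and they are independent of $m$.

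*Step 4: the trust region.* At iteration 2, letting $r\to0$ gives $\theta_1\to-1$, $\theta_0s_0'\to0$ and $y_1'-g_2'\to0$. Moreover,

$$\|y_1'\|/\gamma_2=\langle s_1',y_1'\rangle/\|y_1'\|=O(\varepsilon)\|s_1'\|.$$

By (2.2) and Step 2, our choices give $\|\bar z_2\|<c_2\Delta_0$.

For $k\ge3$, at most three $\theta_j$ are nonzero. By the description following Lemma 3.2, the unprimed vectors $\theta_js_j$ are bounded independently of $k$ and $t$. For $k=3$, this uses the fact that the directions of steps 0 and 1 tend to a $G_3$-conjugate basis. The entries of $\bar z_k$ belonging to steps are therefore $O(\mu)$, and the others are $O(\varepsilon\mu)$. Hence $\|\bar z_k\|<\Delta_0/2$.

*Step 5: the objective.* Since $\mu$ is small, $a(u/\mu)$ and $W(u/\mu)$ define smooth functions on $\mathbb R/2\pi\mathbb Z$. All iterates have $v$ coordinate $O(\varepsilon\Delta_0)$. Among them, $x_2'$ has strictly the largest $|v|$, by (4.1) and the choice of $t$. The points $x_0',x_1',x_3'$ are distinct and within $O(r)$ of each other. Thus $x_0',x_1',x_2'$ are distinct points of $\mathbb T^d$ outside the compact set $\mathcal C\cup\{x_k':k\ge3\}$.

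Near this compact set, let $F(x)=K\mu^2F_0(x/\mu)$. Then $\rho_k=\rho_k^\circ>\tau_1$ for $k\ge3$. Near $x_2',x_1',x_0'$, let $F$ be affine with the assigned gradients. Choose its values there so that $\rho_2=\rho_1=1$ and $\rho_0=(\tau_1+\tau_2)/2$. These values are positive, and they give $\Delta_1=\Delta_0$ and $\Delta_2=c_2\Delta_0$. A partition of unity, with the constant $1$ elsewhere, completes the definition. □

We can now prove the main result.

**Theorem 4.1** *Let $d=2$ or $d\ge4$. Fix the parameters $\gamma_0,\Delta_0,\tau_1,\tau_2,c_1,c_2$ of Algorithm 1, with $\tau_1<1/2$. There is $F\in C^\infty(\mathbb T^d)$ such that, for every $m\ge3$, some $\eta>0$ and some nonempty open set $\mathcal U\subset\mathbb T^d$ have the following property. If*

$$\operatorname{grad}f=0\ \text{ on }\mathcal C,\qquad \|f-F\|_{C^3}<\eta, \tag{4.4}$$

*and $x_0\in\mathcal U$, then:*

1. *Every trial step is accepted and $\sup_k\|B_k\|<\infty$. For $k\ge2$, $B_k\succ0$ and $B_ks_k+g_k=0$.*
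2. *Both $\operatorname{dist}(x_k,\mathcal C)$ and $\|g_k\|$ tend to zero R-linearly, but*
$$\liminf_{k\to\infty}\operatorname{dist}(x_{k+1},x_k)>0,\qquad \liminf_{k\to\infty}\frac{\operatorname{dist}(x_{k+1},\mathcal C)}{\operatorname{dist}(x_k,\mathcal C)}>0.$$
3. *The circle $\mathcal C$ is Morse–Bott. If $d=2$, it is the set of global minimizers of $f$. If $d\ge4$, the Hessian has $d-3$ negative eigenvalues on $\mathcal C$, so every accumulation point is a strict saddle point.*

*The functions satisfying (4.4) include $F$ and a trigonometric polynomial.*

*Proof* Take $F$ and its run from Lemma 4.2. The factors $K$ and $\mu$ only rescale (4.2), so Lemma 4.1 applies near $\mathcal C$. Choose its tolerance so small that, along the runs it describes, the pivots are nonzero, $\gamma_k>0$, $B_k\succ0$, $\rho_k>\tau_1$ and $\|\bar z_k\|<\Delta_0$.

At a sufficiently large multiple $k_0$ of $4n$, the run of $F$ satisfies the hypothesis of Lemma 4.1 with strict inequalities. The finitely many earlier iterations depend continuously on $f$ and $x_0$, by Lemma 4.2. Nearby runs therefore accept every trial step up to $k_0$ and satisfy the same hypothesis. Their radii never decrease, so all later iterations are regular.

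The rescaled matrices $B_k$ are bounded. Undoing the scaling multiplies their entries by $\varepsilon_i^2$, $\varepsilon_i$ or $1$, which proves (1).

In the $i$-th group of steps, $\operatorname{dist}(x_k,\mathcal C)$ is comparable to $\varepsilon_i$, and $\varepsilon_{i+1}/\varepsilon_i$ is close to $\delta^{2n}$. The $u$ coordinate visits small disjoint neighborhoods of the $4n$ points $\mu u_k$ in turn. This proves (2).

On $\mathcal C$, the normal Hessian of $F$ is $K\operatorname{diag}(a,W)$, and its signature persists under (4.4). If $d=2$, then $f-f|_{\mathcal C}$ is positive on a fixed tube around $\mathcal C$, except on $\mathcal C$ itself. It is also positive outside that tube, because $F$ is bounded away from zero there. This proves (3).

Finally, approximate $F$ in $C^4$ by a trigonometric polynomial $T$, and put

$$f=T-T(u,0,0)-\partial_vT(u,0,0)\sin v-\sum_i\partial_{w_i}T(u,0,0)\sin w_i.$$

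This is a trigonometric polynomial with zero gradient on $\mathcal C$. The subtracted terms are $C^3$-small, because $F$ and its gradient vanish on $\mathcal C$. Hence (4.4) holds. □

## 5 Concluding remarks

The examples satisfy every hypothesis of [12, Theorem 41]. For $k\ge2$ they also satisfy the residual condition of [12, Theorem 42], with residual zero. By Theorem 4.1(2), the distance to $\mathcal C$ is not superlinearly convergent over any fixed number of steps. Lifting $f$ to a periodic function gives analytic examples on $\mathbb R^d$ with bounded iterates.

The theorem does not cover $\tau_1\ge1/2$, or the memories $m=1,2$ used in the experiments of [12]. It concerns the update without a skipping rule, as in Algorithm 1 of [12]; the skipping test used in [6] would eventually be triggered on our orbit. The construction also needs a circle of critical points. Whether the method can converge to a nondegenerate saddle point from an open set, for an analytic objective, is left open.
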